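\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\best}{BR}
\newcommand{\Nash}{\mathcal E}
\newcommand{\Reach}{\mathcal R}
\newcommand{\Env}{\mathcal J}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}

\title{A short route to equilibrium envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
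\noindent
In a finite supermodular game with totally ordered actions and unique best responses, running best responses downward and then upward yields the least equilibrium reachable from the starting profile.
The reverse order yields the greatest, and the interval between the two, the \emph{equilibrium envelope}, never expands as play proceeds.
This paper derives these known facts from a single one-line observation about best-response paths.
For binary actions, I also replace Neary's search for a profile with a prescribed envelope by an explicit formula.
The formula remains valid when at most two players have more than two actions.
With three such players the profile need not exist, which answers a question of Neary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Where best-response dynamics end up in a supermodular game depends on who moves when.
For binary actions and unique best responses, \citet{Neary2026} describes the range of outcomes using two operators: \emph{contagion up}, $U$, which exhausts the upward best responses, and \emph{contagion down}, $D$, which exhausts the downward ones.
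His central result, spread over his Theorems 1, 3 and 4, is that $U(D(\bx))$ and $D(U(\bx))$ are the least and greatest equilibria reachable from $\bx$, and that the \emph{envelope} they bound never expands along a path.
His Theorem 2 is a converse: every interval of equilibria is an envelope.
In this paper I give simpler proofs of all four theorems.

Call a profile a \emph{floor} if nobody's best response is lower than her action, and a \emph{ceiling} if nobody's is higher.
Play cannot fall through a floor or rise through a ceiling.
This takes one line to prove, and it is the only argument along a path that I need.
The central result, Theorem~\ref{thm:envelope} below, follows by applying it to one floor and two ceilings.
The proof works for any finite, totally ordered action sets, provided best responses are unique.

For the converse, take equilibria $\bx\leq\by$ and label the two actions $0$ and $1$.
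Neary finds a profile that generates the interval by a search involving up to $n$ runs of contagion, where $n$ is the number of players.
Theorem~\ref{thm:intervals} shows that one can simply write such a profile down:
\[
z_i=x_i+y_i-\best_i(y_1,\ldots,y_{i-1},x_{i+1},\ldots,x_n).
\]
The formula also shows where binary actions matter, namely for every player except the first and the last.
So two players may have any finite number of actions.
Proposition~\ref{prop:counter} shows that three may not, giving a negative answer to Neary's question of whether the converse extends to larger, totally ordered action sets.

Section~\ref{sec:model} sets out the model and the observation on floors and ceilings.
Section~\ref{sec:structure} proves the theorems, and Section~\ref{sec:example} works through an example.
Section~\ref{sec:larger} gives the counterexample, and Section~\ref{sec:conclusion} offers a closing remark.

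\subsection*{Relation to the literature}

Besides \citet{Neary2026}, the closest paper is \citet{Arditti2021}.
Parts (i) and (vi) of their Proposition 2 already identify the extremal reachable equilibria, and the meet and join of two equilibria, in binary-action supermodular games.
They allow for indifference, which Neary and I do not.
They define the operators as componentwise extremes over all one-directional paths, and use a lemma about such paths to show that the extremes are attained.
Two-phase updating also appears in \citet{Melliti2013} for monotone Boolean networks and in \citet{BredereckElkind2017} for majority dynamics.
Monotone best-response iteration goes back to \citet{Topkis1979}.

The ingredients of my proof of Theorem~\ref{thm:envelope} are classical; what I add is the economy with which they are used.
Floors and ceilings are the pre- and post-fixed points of lattice theory, and the device of applying a monotone map once more to a least ceiling is that of \citet{Tarski1955}.
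\citet{CousotCousot1979} obtain the fixed points of a monotone map by composing the two associated closure operators.
Neary's proofs of his Theorems 3 and 4 use the fact that the particular floor $D(\bx)$ and ceiling $U(\bx)$ confine play, and the January 2027 version of his paper argues similarly for order independence.

The formula in Theorem~\ref{thm:intervals} borrows an idea from target set selection.
\citet{Ackerman2010} order the vertices of a threshold network and seed those with too few earlier neighbours, which guarantees that adoption spreads to everyone.
The further point made here is that the same profile unravels completely when the players are taken in the reverse order.

\section{Supermodular games, floors and ceilings}\label{sec:model}

There are players $1,\ldots,n$.
Player $i$ has a finite, totally ordered action set, which I label $X_i=\{0,\ldots,m_i\}$, and a payoff function $\pi_i$ on $\bX=\prod_i X_i$.
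Neary's setting is the case in which every $m_i=1$.
Profiles are compared componentwise, and ``above'' and ``below'' are meant weakly.

Throughout, each $\pi_i$ has increasing differences in $(x_i,\bx_{-i})$ and each best response $\best_i(\bx_{-i})$ is unique.
The map $B(\bx)=(\best_i(\bx_{-i}))_{i}$ is then nondecreasing.\footnote{If $\bx\leq\by$ and $s=B_i(\bx)>t=B_i(\by)$, then $\pi_i(s,\bx_{-i})-\pi_i(t,\bx_{-i})>0>\pi_i(s,\by_{-i})-\pi_i(t,\by_{-i})$, contrary to increasing differences.}
Its fixed points form the set $\Nash$ of pure equilibria, and I write $[\bx,\by]_{\Nash}=\{\be\in\Nash:\bx\leq\be\leq\by\}$.

A profile $\bp$ is a \emph{floor} if $\bp\leq B(\bp)$, and a \emph{ceiling} if $B(\bp)\leq\bp$.
An equilibrium is a profile that is both.
Since $B$ is nondecreasing, it maps ceilings to ceilings and floors to floors.

A \emph{path} is a sequence of profiles in which, at each step, some set of players switch to their best responses to the current profile.
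It is \emph{asynchronous} if exactly one action changes at each step.
\emph{Contagion up} makes upward best responses, one at a time and in any order, until none is left.
As $\bX$ is finite it stops, and by definition it stops at a ceiling.
Likewise, \emph{contagion down} makes downward best responses and stops at a floor.
Reversing every player's order keeps $B$ nondecreasing while exchanging up with down and floors with ceilings; this is what ``by symmetry'' means below.

\begin{proposition}[Barriers]\label{prop:barrier}
A path that starts above a floor stays above it, and a path that starts below a ceiling stays below it.
\end{proposition}

\begin{proof}
If $\bp$ is a floor and $\bp\leq\bx$, then $\bp\leq B(\bp)\leq B(\bx)$.
The profile after $\bx$ takes each coordinate from $\bx$ or from $B(\bx)$, so it too is above $\bp$.
Ceilings follow by symmetry.
\end{proof}

In particular, contagion up from $\bx$ ends at the \emph{least ceiling above $\bx$}, whatever the order of moves.
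Call this profile $U(\bx)$.
Contagion down ends at the \emph{greatest floor below $\bx$}, which I call $D(\bx)$.

\section{Equilibrium structure}\label{sec:structure}

Let $\Reach(\bx)$ be the set of equilibria that can be reached from $\bx$ along some path, with simultaneous moves allowed.
The \emph{envelope} of $\bx$ is $\Env(\bx)=[U(D(\bx)),D(U(\bx))]_{\Nash}$.
The following statement contains Theorems 1, 3 and 4 of \citet{Neary2026}.

\begin{theorem}[The envelope]\label{thm:envelope}
In a finite supermodular game with totally ordered actions and unique best responses, the following hold for every profile $\bx$.
\begin{enumerate}
\item[(i)] $U(D(\bx))=\min\Reach(\bx)$ and $D(U(\bx))=\max\Reach(\bx)$.
In particular, both profiles are equilibria and $U(D(\bx))\leq D(U(\bx))$.
They are also the least and greatest equilibria reachable by asynchronous paths.
\item[(ii)] If some path leads from $\bx$ to $\by$, then $\Env(\by)\subseteq\Env(\bx)$.
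\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bd=D(\bx)$, a floor below $\bx$, and let $\be=U(\bd)$, the least ceiling above $\bd$.

The profile $B(\be)$ is a ceiling, and it is above $\bd$ because $\bd\leq B(\bd)\leq B(\be)$.
Hence $\be\leq B(\be)\leq\be$, so $\be$ is an equilibrium.
By construction, an asynchronous path leads to it from $\bx$.

Any $\bh\in\Reach(\bx)$ is a ceiling, and it is above $\bd$ by Proposition~\ref{prop:barrier}.
Hence $\be\leq\bh$.

This and symmetry give (i).
Part (ii) follows from (i) because $\Reach(\by)\subseteq\Reach(\bx)$.
\end{proof}

It is worth recording what has been saved.
Neary's route makes four separate arguments along paths: that contagion is independent of the order of moves, that $U$ and $D$ are monotone, that contagion up from $D(\bx)$ never creates a downward deviation, and that play stays between $D(\bx)$ and $U(\bx)$.
Two calculations with the operators then give the ordering of the endpoints and the contraction.
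Once the fourth argument is stated for every floor and ceiling, which costs nothing, the other three can be dropped.
So can the two calculations: the ordering says that the minimum of a set is below its maximum, and the contraction says that a subset lies between the extremes of the whole.

Although the theorems do not need it, the same reasoning recovers the construction of meets and joins in \citet{Arditti2021} and \citet{Neary2026}.
Write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

\begin{proposition}[Meets and joins]\label{prop:join}
For $\bx,\by\in\Nash$, the least equilibrium above both is $U(\bx\vee\by)$, and the greatest equilibrium below both is $D(\bx\wedge\by)$.
\end{proposition}

\begin{proof}
The profile $\bu=U(\bx\vee\by)$ is the least ceiling above both $\bx$ and $\by$.
Since $B(\bu)$ is another such ceiling, $\bu=B(\bu)$.
Every equilibrium above both is also such a ceiling, and so is above $\bu$.
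The second claim follows by symmetry.
\end{proof}

I now turn to the converse of Theorem~\ref{thm:envelope}.
Imagine moving from a low equilibrium $\bx$ to a high one $\by$, one player at a time.
When player $i$'s turn comes, ask which of $x_i$ and $y_i$ she would choose, and assign her the other.
Then, on the way up, she either holds $y_i$ already or wants it.
On the way down, with the turns reversed, she faces the same profile of opponents, and so she either holds $x_i$ already or wants it.
The resulting statement contains Theorem 2 of \citet{Neary2026}.

\begin{theorem}[A formula for the generating profile]\label{thm:intervals}
In the setting of Theorem~\ref{thm:envelope}, suppose that actions are binary or, more generally, that no player other than $1$ and $n$ has more than two actions.
Given equilibria $\bx\leq\by$, define
\begin{equation}\label{eq:formula}
\beta_i=\best_i(y_1,\ldots,y_{i-1},x_{i+1},\ldots,x_n),
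\qquad
z_i=x_i+y_i-\beta_i .
\end{equation}
Then $D(\bz)=\bx$ and $U(\bz)=\by$, so that $\Env(\bz)=[\bx,\by]_{\Nash}$.
Computing $\bz$ takes one best-response evaluation per player.
\end{theorem}

\begin{proof}
Monotonicity gives $x_i\leq\beta_i\leq y_i$, so $\beta_i\in\{x_i,y_i\}$ for a player with at most two actions.
The same is true of $\beta_1=x_1$ and $\beta_n=y_n$.
Thus $\{z_i,\beta_i\}=\{x_i,y_i\}$ for every $i$.
Let $\bd=D(\bz)$ and $\bu=U(\bz)$.
By Proposition~\ref{prop:barrier}, $\bx\leq\bd\leq\bz\leq\bu\leq\by$.

If $u_j=y_j$ for all $j<i$, then $u_i\geq B_i(\bu)\geq\beta_i$, and so $u_i\geq\max\{z_i,\beta_i\}=y_i$.
Taking $i=1,\ldots,n$ in turn gives $\bu=\by$.

If $d_j=x_j$ for all $j>i$, then $d_i\leq B_i(\bd)\leq\beta_i$, and so $d_i\leq\min\{z_i,\beta_i\}=x_i$.
Taking $i=n,\ldots,1$ in turn gives $\bd=\bx$.

Neither contagion moves an equilibrium, so $\Env(\bz)=[\bx,\by]_{\Nash}$.
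\end{proof}

The original proof lowers actions one by one, reruns contagion after each attempt, proves that the outcome is minimal, and derives $D(\bz)=\bx$ from minimality by contradiction.
Here there is no algorithm to analyse, and the two equalities have the same proof.

\section{An example}\label{sec:example}

Take Neary's six-player network, with edges $\{1,6\}$, $\{2,6\}$, $\{2,3\}$, $\{2,4\}$ and $\{4,5\}$.
Actions are binary, and action $1$ is the best response exactly when more than $60\%$ of a player's neighbours use it.
For the extreme equilibria $\bx=(0,0,0,0,0,0)$ and $\by=(1,1,1,1,1,1)$, we have $\beta_i=1$ exactly when more than $60\%$ of $i$'s neighbours carry a smaller label than hers.
So \eqref{eq:formula} gives
\[
\boldsymbol{\beta}=(0,0,1,0,1,1),\qquad \bz=(1,1,0,1,0,0).
\]
From $\bz$, upward moves by players $3,5,6$ lead to $\by$, while downward moves by players $4,2,1$ lead to $\bx$.
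The envelope of $\bz$ is all of $\Nash$.

Now let players $5$ and $6$ respond to $\bz$ simultaneously.
The new profile $(1,1,0,1,1,1)$ is a floor, and the only ceiling above it is $\by$.
In one step the envelope has shrunk to $\{\by\}$.

\section{Larger action sets}\label{sec:larger}

The proof of Theorem~\ref{thm:intervals} breaks down if some $\beta_i$ falls strictly between $x_i$ and $y_i$.
When at most two players have more than two actions, we can prevent this by numbering them first and last.
For any other collection of action sets, the conclusion itself can fail.

\begin{proposition}[An interval that is not an envelope]\label{prop:counter}
Fix finite, totally ordered action sets, at least three of which have three or more elements.
There is a supermodular game on these sets, with unique best responses, that has equilibria $\bx\leq\by$ such that $[\bx,\by]_{\Nash}$ is not the envelope of any profile.
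\end{proposition}

\begin{proof}
Say $m_1,m_2,m_3\geq2$.
For $\{i,j,k\}=\{1,2,3\}$, let
\[
t_i(\bz_{-i})=
\begin{cases}
0 & \text{if } z_j=z_k=0,\\
m_i & \text{if } z_j=m_j \text{ and } z_k=m_k,\\
1 & \text{otherwise,}
\end{cases}
\]
and let $t_i=0$ for $i>3$.
Set $\pi_i(\bz)=2z_it_i(\bz_{-i})-z_i^2$.
Each $t_i$ is nondecreasing, so payoffs have increasing differences, and the unique best response is $t_i$.
Both $\bx=(0,\ldots,0)$ and $\by=(m_1,m_2,m_3,0,\ldots,0)$ are equilibria.
By Theorem~\ref{thm:envelope}, it suffices to show that no profile $\bz$ has paths to both.

Among players $1,2,3$, either two have positive actions at $\bz$ or two have action $0$.
Relabel so that these are players $1$ and $2$.
The profiles
\[
\bp=(1,1,0,\ldots,0)\qquad\text{and}\qquad\bq=(1,1,m_3,\ldots,m_n)
\]
satisfy $B(\bp)=B(\bq)=(1,1,1,0,\ldots,0)$, so $\bp$ is a floor and $\bq$ is a ceiling.
In the first case $\bz\geq\bp$, and Proposition~\ref{prop:barrier} rules out reaching $\bx$.
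In the second case $\bz\leq\bq$, and it rules out reaching $\by$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With finitely many, totally ordered actions and unique best responses, the existence, extremality and contraction of the envelope all express the fact that play respects floors and ceilings.
Whether every interval of equilibria is an envelope is a separate matter, which depends on the action sets.
It holds for all such games on given action sets exactly when at most two players have more than two actions, and in that case formula~\eqref{eq:formula} supplies the profile.

\end{document}
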